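# Minimax estimation of the marginal effect in fixed-effect panel data models under pointwise smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of eliminating fixed effects when a panel regression function is assumed smooth, of order $s>1$, only at the point of interest. Risk is conditional on the $d$-variate regressors, errors are Gaussian, and there are $n$ individuals and $2\le T\le n$ periods. Under upper and lower bounds on the conditional densities of the regressors, we obtain the minimax rate for the marginal effect with one-way and two-way effects. An exact local within-transformation attains it. In short panels the usual rate is replaced by $(nT^2)^{-(s-1)/(2s+2d)}$. Time effects add a third rate, $(nT)^{-(s-1)/(2d)}$, which comes from a percolation threshold and dominates in long panels when $d>2s$. In that regime, for independent individuals with equicontinuous bivariate regressor densities, we find the exact minimax constant among all estimators. It does not involve the error variance.

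*AMS subject classifications:* primary 62G08; secondary 62C20, 05C80

*Keywords:* Fixed effects; Local within-transformation; Minimax risk; Panel data; Percolation

## 1. Introduction

A kernel estimator uses the regression function only near the point of interest $x$. Fixed effects work against this locality, because removing them requires comparisons with other observations, whose regressors may be far from $x$. Lee, Mukherjee and Ullah [13] restore locality by subtracting kernel-weighted individual means. Their theory requires $Th^d\to\infty$ for the bandwidth $h$, so that every individual is observed near $x$ many times. They also propose a version for individual and time effects, later used in [5], and conjecture that it has the same bias and variance.

We ask whether fixed effects can always be removed locally at no cost and, if not, what the cost is. The answer depends on the *local graph*, which joins individual $i$ to period $t$ when $X_{it}$ is near $x$. Without fixed effects, every edge of this graph is informative. With individual effects, an edge is informative only if its individual has a second edge. With both effects, it must lie on a cycle.

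These three cases produce three rates. Theorem 1 gives the minimax rate for all $2\le T\le n$, conditionally on the regressors and over functions that are smooth at $x$. It assumes Gaussian errors and bounds on the conditional densities of the regressors. Theorem 2 gives the exact constant in the regime where cycles are the binding constraint, for independent individuals with equicontinuous bivariate densities. For example, take $n=T$, $d\ge5$, iid regressors with a bounded density $f$ that is continuous and positive at $x$, and a linear approximation error of at most $L|z|^2$. The minimax mean squared error with two-way effects is then asymptotic to
$$\frac{2d}{\pi e}\,L^2\,\{nTf(x)^2\}^{-1/d}.$$

The closest work on estimation is the smoothed dummy variable method of Sun et al. [19] and its two-way extension by Halder and Malikov [8]. Our rate-optimal estimator is a local polynomial version of their method. Localizing several periods at once is known to slow particular estimators [16], whereas nonlocal methods reach the usual rate for globally smooth functions [10,15]. To our knowledge, neither matching lower bounds for this problem nor the third regime have been obtained before. Our function class is that of Sacks and Ylvisaker [17], and the fixed-design minimax approach follows [2,7]. Graphs and cycle contrasts are familiar in linear fixed-effect models [9,11].

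The probabilistic argument is related to Aldous's threshold for long paths of small average weight [1,6] and to minimum mean-weight cycles [14], which concern complete graphs with iid scalar weights. We borrow first-moment bounds and sprinkling from that work, and depth-first search from [12]. Our graph is bipartite, unbalanced and inhomogeneous, with dependent vector marks. The role of the largest eigenvalue parallels [3].

Section 2 sets up the model and the estimators, and Section 3 states the main results. Section 4 returns to the conjecture in [13]. Section 5 concludes, and the Appendix contains all proofs.

## 2. Fixed-effect local estimation and the local graph

We observe
$$y_{it}=m(X_{it})+\eta_i+\tau_t+u_{it},\qquad i\le n,\quad t\le T,\tag{1}$$
with $X_{it}\in\mathbb R^d$. Given $\mathbf X=(X_{it})$, the errors are iid $\mathcal N(0,\sigma^2)$ and the effects are arbitrary constants. We call (1) the two-way model. The one-way model has $\tau_t=0$.

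Fix $x\in\mathbb R^d$, $s>1$ and $L>0$, and put $Z_{it}=X_{it}-x$. Let $\mathcal P$ be the space of polynomials of degree less than $s$. Let $\mathcal M$ consist of the Borel functions $m$ such that, for some $P\in\mathcal P$,
$$|m(x+z)-P(z)|\le L|z|^s\quad\text{for all }z.\tag{2}$$
The target is the marginal effect $\beta=\partial_1m(x)=\partial_1P(0)$. The maximal risk of an estimator is
$$R(\hat\beta)=\sup_{m\in\mathcal M,\ \eta,\ \tau}\big[E\{(\hat\beta-\beta)^2\mid\mathbf X\}\big]^{1/2}.$$
We write $R_1$ and $R_2$ for its infimum over all estimators in the one-way and two-way models. Both are functions of $\mathbf X$.

Call weights $(w_{it})$ *balanced* if $\sum_tw_{it}=0$ for all $i$ and, in the two-way model, $\sum_iw_{it}=0$ for all $t$. Suppose that
$$w\text{ is balanced},\qquad \sum_{i,t}w_{it}P(Z_{it})=\partial_1P(0)\quad\text{for all }P\in\mathcal P.\tag{3}$$
Then the squared maximal risk of $\sum w_{it}y_{it}$ is at most
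$$L^2\Big(\sum_{i,t}|w_{it}||Z_{it}|^s\Big)^2+\sigma^2\sum_{i,t}w_{it}^2.\tag{4}$$
Let $\hat\beta_{\rm opt}$ use the weights that minimize (4) subject to (3). This is a convex program and needs no knowledge of the law of $\mathbf X$.

A simpler estimator uses a bounded kernel $K\ge0$ that vanishes for $|z|>1$ and is bounded away from zero for $|z|\le1/2$. Let $\phi(z)$ list the nonconstant monomials in $\mathcal P$, starting with $z_1$. Minimize
$$\sum_{i,t}\{y_{it}-\theta^\top\phi(Z_{it}/h)-\eta_i-\tau_t\}^2K(Z_{it}/h)\tag{5}$$
over $\theta$ and the effects present in the model, and set $\hat\beta_h=\hat\theta_1/h$. Concentrating out the effects is the *exact local within-transformation*. In the one-way model with $s\le2$, $\hat\beta_h$ is the estimator of [13]. Either estimator is set to zero when it is not well defined.

The local graph has an edge $(i,t)$ whenever $|Z_{it}|\le h$. If it is a forest, removing leaves one at a time shows that all two-way balanced weights on it vanish. No local linear transformation can then remove both effects and retain any signal.

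## 3. Statistical properties

Limits are taken as $n\to\infty$ with $2\le T=T_n\le n$, so $T$ may be fixed.

**Assumption A.** There are constants $a,b,r_0>0$ such that, given all the other regressors, each $X_{it}$ has a conditional density that is at most $b$ everywhere and at least $a$ within distance $r_0$ of $x$.

This allows serial dependence, cross-sectional dependence and nonstationarity. It holds, for instance, for independent Markov chains on a bounded neighborhood of $x$ whose initial and transition densities lie between positive constants. These densities may vary with $(i,t)$, and hence with the effects.

Define $N(h)=nTh^d\min(1,Th^d)$ and
$$h_1=(nT)^{-1/(2s+d)},\qquad h_2=(nT^2)^{-1/(2s+2d)},\qquad h_3=(nT)^{-1/(2d)}.$$
We write $\asymp_p$ when a ratio and its reciprocal are both $O_p(1)$.

**Theorem 1.** *Under Assumption A, with $\sigma>0$ fixed,*
$$R_1\asymp_p\max(h_1,h_2)^{s-1},\qquad R_2\asymp_p\max(h_1,h_2,h_3)^{s-1}.$$
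*Moreover, there is $C_0=C_0(a,d)\ge1$ with the following property. If $h\to0$, $N(h)\to\infty$ and, in the two-way model, $h\ge C_0h_3$, then*
$$R(\hat\beta_h)=O_p\{h^{s-1}+h^{-1}N(h)^{-1/2}\}.\tag{6}$$
*In particular, $\hat\beta_h$ attains the minimax rate when $h$ is $C_0$ times the relevant maximum.*

The two-way rates are summarized below. The first is the usual rate for $nT$ observations [18].

| Range | Order of $R_2$ | Scarce feature of the local graph |
|---|---|---|
| $d\le2s$ and $T\ge n^{d/(2s)}$ | $(nT)^{-(s-1)/(2s+d)}$ | edges |
| $d>2s$ and $T\ge n^{s/(d-s)}$ | $(nT)^{-(s-1)/(2d)}$ | cycles |
| all other cases | $(nT^2)^{-(s-1)/(2s+2d)}$ | pairs of edges |

Since Assumption A is symmetric in $i$ and $t$, the two-way result extends to $T>n$ by exchanging $n$ and $T$. The exact constant requires one more condition.

**Assumption B.** The rows $(X_{i1},\dots,X_{iT})$ are independent across $i$. The densities $f_{itt'}$ of $(X_{it},X_{it'})$, $t\ne t'$, are equicontinuous at $(x,x)$ over all $n,i,t,t'$.

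Let $F$ be the $T\times T$ matrix with zero diagonal and off-diagonal entries $F_{tt'}=\sum_if_{itt'}(x,x)$. Let $\lambda$ be its largest eigenvalue. Assumption A gives $a^2\le\lambda/\{n(T-1)\}\le b^2$. Finally, put
$$I(Q)=\int_{\mathbb R^d}e^{Q(z)-|z|^s}dz,\qquad \kappa_{s,d}=\max_{Q\in\mathcal P,\ Q\text{ odd}}\ \partial_1Q(0)\,I(Q)^{-(s-1)/d}.\tag{7}$$

**Theorem 2.** *Suppose that Assumptions A and B hold and that $\sigma$, which may depend on $n$, satisfies*
$$\sigma^2(nT)^{s/d}\to\infty,\qquad \sigma^2(nT)^{s/d}/T\to0.\tag{8}$$
*Then, in the two-way model, both $R_2$ and $R(\hat\beta_{\rm opt})$ equal*
$$\{1+o_p(1)\}\,\kappa_{s,d}\,L\,\lambda^{-(s-1)/(2d)}.$$
*For $s=2$, $\kappa_{2,d}=\{2d/(\pi e)\}^{1/2}$.*

For fixed $\sigma$, condition (8) says exactly that $h_3/\max(h_1,h_2)\to\infty$, which requires $d>2s$. With shrinking noise it can hold in any dimension. Heterogeneity and serial dependence of the regressors enter only through $\lambda$. For iid regressors, $\lambda=n(T-1)f(x)^2$.

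The constant marks a sharp threshold. Below it, a nonzero slope can be hidden almost perfectly in the effects and the remainder in (2). Above it, an alternating sum around one cycle with order $T$ edges reveals the slope, and its noise is negligible.

**Remark 1** (Scope). The upper bounds need only conditionally centered, uncorrelated errors with variance at most $\sigma^2$. The lower bounds are conditional: the least favorable $m$ depends on $\mathbf X$ and may be rough away from $x$. We make no claim about the unconditional risk at a fixed, globally smooth $m$.

**Remark 2** (Heterogeneous curvature). Given $\mathbf X$, the experiment is unchanged if $m(X_{it})$ is replaced by $P(Z_{it})+c_{it}|Z_{it}|^s$ with unknown $|c_{it}|\le L$. For $s=2$, both theorems therefore also cover quadratic curves with a common marginal effect at $x$, whose bounded curvatures may depend on the regressors as freely as the fixed effects do.

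## 4. Discussion

The rate $(nT)^{-2/(d+6)}$ in [13] is the usual rate for $s=3$. At the corresponding bandwidth, the condition $Th^d\to\infty$ reads $T/n^{d/6}\to\infty$. Theorem 1 shows that this boundary is intrinsic for the class (2). If $T=o(n^{d/6})$, no estimator attains that rate in maximal conditional risk, even without time effects.

For two-way effects, Remark 2 of [13] uses the one-pass transformation
$$y^{**}_{it}=y_{it}-\bar y_{i\cdot}-\bar y_{\cdot t}+\bar y,$$
where the bars denote kernel-weighted row, column and overall means. Let $\tilde\beta$ be the kernel-weighted least squares slope of $y^{**}$ on $X^{**}$. As in unbalanced linear panels [20], one pass does not remove the effects exactly. The next example shows that the error can persist in the limit.

Take $d=1$, $x=0$, $m=0$, $n=T$ and $h=(nT)^{-1/7}$, with $\sigma$ fixed and $K$ a symmetric density. Let the effects be independent uniform signs. Given them, let the $X_{it}$ be independent with densities
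$$\tfrac12\big\{1+\tfrac13\eta_i\tau_t\cos(\pi v)+\tfrac13\eta_iv\big\},\qquad |v|\le1.$$
The regressors are identically distributed over $i$ and stationary over $t$. Although $\beta=0$,
$$\tilde\beta\to_p1/27.\tag{9}$$
Here the independence and mixing conditions of [13] hold only conditionally on the effects. Thus the conjecture does not extend to regressors that depend on both effects in this way. The exact estimator $\hat\beta_h$ is consistent in the same example, by (6).

## 5. Conclusions

Under pointwise smoothness, conditional risk and Assumption A, fixed effects cost nothing in rate only when the panel is long enough and the dimension low enough. Otherwise the risk is governed by repeated visits to a neighborhood of $x$, or by cycles in the local graph. The exact local within-transformation is rate optimal in every case. In the cycle regime, Assumption B also yields the minimax constant. The constant on the boundary of that regime, and the case of three or more sets of effects, remain open.

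## Appendix

Throughout, $U_{it}=Z_{it}/h$, $v_d$ is the volume of the unit ball, and $e_1=(1,0,\dots,0)^\top$. A *cell* is a pair $(i,t)$. Positive constants $c,C$ may change from line to line.

By Assumption A, any $k$ distinct regressors have joint density at most $b^k$. In particular, the regressors are almost surely distinct and different from $x$. Let $n^*$ count the cells with $|U_{it}|\le1$ whose individual has at least two such cells. Then
$$En^*\le CN(h).\tag{A.1}$$

**Lemma 1.** *Suppose that $P\in\mathcal P$, effects $\eta,\tau$ allowed by the model, and numbers $\Delta_{it}\ge0$ satisfy*
$$|P(Z_{it})+\eta_i+\tau_t|\le L|Z_{it}|^s+\Delta_{it}\quad\text{for all }i,t.$$
*Then the squared minimax risk is at least $\{\partial_1P(0)\}^2(1-\|\Delta\|_2/\sigma)$.*

**Proof.** The remainder in (2) can be assigned separately at each design point. Hence some $m\in\mathcal M$ with polynomial $P$ has $|m(X_{it})+\eta_i+\tau_t|\le\Delta_{it}$ for all cells. The Gaussian laws under $\pm(m,\eta,\tau)$ have densities $p_\pm$ at total variation distance at most $\|\Delta\|_2/\sigma$. Since $(\hat\beta-\beta)^2+(\hat\beta+\beta)^2\ge2\beta^2$, the average of the two mean squared errors is at least $\beta^2\int\min(p_+,p_-)$. □

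**Lemma 2.** *Under the conditions for (6), with probability tending to one there are balanced weights $w(\zeta)$, linear in the vector $\zeta$ and supported on $\{|U_{it}|\le1\}$, such that*
$$\sum w_{it}(\zeta)\phi(U_{it})=\zeta,\qquad \hat\beta_h=h^{-1}\sum w_{it}(e_1)y_{it}.$$
*Uniformly over $|\zeta|\le1$, $\|w(\zeta)\|_1=O_p(1)$ and $\|w(\zeta)\|_2^2=O_p\{1/N(h)\}$.*

**Proof.** Write $N=N(h)$. Let $\mathbf K=\mathrm{diag}\{K(U_{it})\}$, and let $\Phi$ have rows $\phi(U_{it})^\top$. Let $\Pi$ project onto the orthogonal complement of the effect dummies multiplied by $\mathbf K^{1/2}$. Put
$$G=\Phi^\top\mathbf K^{1/2}\Pi\mathbf K^{1/2}\Phi,\qquad w(\zeta)=\mathbf K^{1/2}\Pi\mathbf K^{1/2}\Phi G^{-1}\zeta.$$
If $G$ is invertible, the algebraic claims hold and $\|w\|_2^2\le C\zeta^\top G^{-1}\zeta$. Zero row sums confine $w$ to the cells counted by $n^*$, so $\|w\|_1^2\le n^*\|w\|_2^2$. By (A.1), it remains to prove $\|G^{-1}\|=O_p(1/N)$.

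*Step 1: degrees of freedom.* Let $B_i$ count the periods with $|U_{it}|\le1/2$. Retain these cells for the individuals with $B_i\ge2$, and let $n_0\le n^*$ be the number retained. Let $D$ be their dummy matrix with redundant columns deleted. If $D$ has $k$ columns, then
$$r:=n_0-k\ge\sum_i(B_i-1)_+-T,$$
where the term $-T$ is absent in the one-way model.

By sequential coupling, the indicators of $|U_{it}|\le1/2$ dominate iid Bernoulli variables with mean $p=av_d(h/2)^d$. For $B\sim\mathrm{Bin}(T,p)$, the variable $(B-1)_+$ has mean at least $cTp\min(1,Tp)$ and variance at most $CTp\min(1,Tp)$. To see this when $Tp>2$, use the bounds $Tp-1$ and $Tp$. Otherwise use $\Pr(B=2)$ and $E\{B(B-1)\}$.

Chebyshev's inequality gives $\sum_i(B_i-1)_+\ge cN$ with probability tending to one, where $c=c(a,d)$. If $h\ge C_0h_3$, then $N/T=\min(nh^d,nTh^{2d})\ge C_0^d$. For large $C_0$ we thus have $r\ge cN/2$ with probability tending to one, in either model.

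*Step 2: recursive residuals.* For a unit vector $v$, let $S(v)$ be the residual sum of squares from regressing $\xi_{it}=v^\top\phi(U_{it})$ on $D$ over the retained cells. Then $v^\top Gv\ge cS(v)$.

Condition on all the indicators in Step 1. Order the retained cells so that the first $k$ rows of $D$ have the largest absolute determinant, and let $D_j$ consist of the first $j$ rows. The least squares updating identity [4] states that
$$S(v)=\sum_{j>k}\omega_j(\xi_j-\hat\xi_j)^2,\qquad \omega_j=\frac{\det(D_{j-1}^\top D_{j-1})}{\det(D_j^\top D_j)}\in(0,1],$$
where $\hat\xi_j$ is the prediction of $\xi_j$ from the earlier cells. By the Cauchy–Binet formula, $\prod_j\omega_j\ge\binom{n_0}{r}^{-1}\ge\{r/(en_0)\}^r$. The arithmetic–geometric mean inequality gives
$$\Omega:=\sum_j\omega_j\ge r^2/(en_0).$$

Given the earlier cells, $U_j$ has density at least $c$ on the ball of radius $1/2$. Since $v^\top\phi$ is nonconstant, compactness shows that $\min\{1,(\xi_j-\hat\xi_j)^2\}$ has conditional mean at least some $c_0>0$, uniformly in $v$ and $\hat\xi_j$. Chebyshev's inequality for martingales gives
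$$\Pr\{S(v)<c_0\Omega/2\mid\text{indicators}\}\le4/(c_0^2\Omega).$$

Given $\epsilon>0$, with probability at least $1-\epsilon-o(1)$ we have $n_0\le C_\epsilon N$ and $\Omega\ge c_\epsilon N$. The map $v\mapsto S(v)^{1/2}$ is $C\sqrt{n_0}$-Lipschitz. A union bound over a finite net of the unit sphere, whose size does not depend on $n$, gives $\inf_{|v|=1}S(v)\ge c'_\epsilon N$ with probability at least $1-\epsilon-o(1)$. □

**Lemma 3.** *Let Assumption A hold, let $Q\in\mathcal P$ be odd, and put $I=I(Q)$. Suppose either that* (a) *$b^2I^2nTh^{2d}\le1/2$, or that* (b) *Assumption B holds and $I^2\lambda h^{2d}=\rho$ for a fixed $\rho<1$. If $h^s/\sigma\to0$, then*
$$R_2\ge\{1-o_p(1)\}Lh^{s-1}|\partial_1Q(0)|.$$

**Proof.** For every cell, draw an arc $i\to t$ of length $|U_{it}|^s-Q(U_{it})$ and an arc $t\to i$ of length $|U_{it}|^s+Q(U_{it})$. Cycles with two arcs have nonnegative length. Call the negative part of a cycle's length its deficit, and let $W$ be the total deficit of all simple directed cycles.

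Charge each deficit to one cell of its cycle, and let $\Delta'_{it}$ be the total charge on $(i,t)$. After adding $\Delta'_{it}$ to both arcs of each cell, no negative cycle remains. Let $\psi(v)$ be the least length of a walk ending at vertex $v$. The triangle inequality along the two arcs of a cell gives
$$|Q(U_{it})+\psi(t)-\psi(i)|\le|U_{it}|^s+\Delta'_{it}.$$
Multiply by $Lh^s$ and apply Lemma 1 with $P(z)=Lh^sQ(z/h)$ and $\|\Delta\|_2\le Lh^sW$. It now suffices to show $EW=O(1)$.

A deficit is at most $\exp(-\text{length})$, and $I(-Q)=I$ because $Q$ is odd. There are at most $(nT)^k$ cycles with $2k$ arcs. In case (a), therefore,
$$EW\le\sum_{k\ge2}(nT)^k(bh^dI)^{2k}\le1.$$

In case (b), the passages $t\to i\to t'$ of a simple cycle involve distinct individuals and are independent. By equicontinuity and the density bounds, each passage contributes a factor of at most $(1+\epsilon_n)h^{2d}I^2f_{itt'}(x,x)$ to $E\exp(-\text{length})$, with $\epsilon_n\to0$ uniformly. Also,
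$$\mathrm{tr}(F^k)\le\mathrm{tr}(F^2)\lambda^{k-2}\le2(b/a)^4\lambda^k\qquad(k\ge2).$$
Hence $EW\le C\sum_{k\ge2}\{(1+\epsilon_n)\rho\}^k=O(1)$. □

**Lemma 4.** *The maximum in (7) is attained at some $Q$ with $q=\partial_1Q(0)>0$. Let $V$ have density $g(z)=e^{Q(z)-|z|^s}/I(Q)$, and put $\mu=d/\{(s-1)q\}$. Then*
$$E\{\phi(V)-\phi(-V)\}=2\mu e_1,\qquad E|V|^s=EQ(V)=q\mu.$$

**Proof.** For odd $Q$, the integral $I(Q)=\int\cosh\{Q(z)\}e^{-|z|^s}dz$ grows faster than every power of $\|Q\|$. So a positive maximum is attained. Its first-order conditions say that $EV_1=\mu$ and that every other odd monomial in $\mathcal P$ has mean zero. This gives the first identity, and also $EQ(V)=E\{V^\top\nabla Q(V)\}=q\mu$. Finally, $\int\mathrm{div}\{zg(z)\}dz=0$ yields $sE|V|^s=d+q\mu=sq\mu$. □

**Lemma 5.** *Let Assumptions A and B hold, and let $T\to\infty$. Take $Q$ from Lemma 4, and define $h$ by $I(Q)^2\lambda h^{2d}=\rho$ for a fixed $\rho>1$. For every $\epsilon>0$ there is $C_\epsilon$ such that, for large $n$ and with probability at least $1-\epsilon$, some two-way balanced weights satisfy*
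$$\Big|\sum w_{it}\phi(U_{it})-e_1\Big|\le\epsilon,\qquad\sum|w_{it}||U_{it}|^s\le q+\epsilon,\qquad\sum w_{it}^2\le C_\epsilon/T.$$

**Proof.** *Step 1: good paths.* A $k$-path is a sequence $t_0,i_1,t_1,\dots,i_k,t_k$ of distinct periods and distinct individuals. Its marks are $v_j=U_{i_jt_{j-1}}$ and $v'_j=U_{i_jt_j}$. Call it *good* if the marks lie in the set $\mathcal G\subset\mathbb R^{2kd}$ defined by $|v_j|,|v'_j|\le M$ and
$$\begin{aligned}
&\Big|k^{-1}\sum_j\{\phi(v_j')-\phi(v_j)\}-2\mu e_1\Big|\le\mu\epsilon,\\
&k^{-1}\sum_j(|v_j|^s+|v_j'|^s)\le2q\mu+\mu\epsilon,\\
&k^{-1}\sum_j\{Q(v_j')-Q(v_j)-|v_j|^s-|v_j'|^s\}\le\tfrac12\ln\rho.
\end{aligned}$$
By Lemma 4 and the law of large numbers, the density $\prod_jg(-v_j)g(v'_j)$ gives $\mathcal G$ mass at least $1/2$ when first $k$ and then $M$ are large. On $\mathcal G$ this density is at most $I(Q)^{-2k}\rho^{k/2}$. Hence $\mathrm{vol}(\mathcal G)\ge I(Q)^{2k}\rho^{-k/2}/2$.

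Let $\xi$ be the Perron vector of $F$, normalized to sum to one. Then $na^2(1-\xi_t)\le\lambda\xi_t\le nb^2$. Since $na^2\le\lambda$, we get $\min_t\xi_t/\max_t\xi_t\ge a^2/(2b^2)$, and so $(F^k\mathbf 1)_t\ge a^2\lambda^k/(2b^2)$. We can therefore fix $k$ and $M$ so that, for every $t$,
$$h^{2dk}(F^k\mathbf 1)_t\,\mathrm{vol}(\mathcal G)\ge\frac{a^2}{4b^2}\rho^{k/2}\ge6.\tag{A.2}$$

Say that $i$ *visits* $t$ if $|U_{it}|\le M$. Given the other regressors, this has probability between $ap/b$ and $p$, where $p=bv_d(Mh)^d\asymp(nT)^{-1/2}$. In particular $Tp\le C$. Below, $C$ may depend on $k$ and $M$, but not on the small constants $\delta$ and $\gamma$.

*Step 2: exploration.* Reserve $\lfloor\delta n\rfloor$ individuals and declare the others *available*. To *scan* a period is to find all available individuals who visit it, reveal their whole rows, and make them unavailable. We maintain a set of *touched* periods, which contains all scanned periods, and a stack of touched but unscanned periods. Both start empty. One round proceeds as follows.

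1. Pop the top period $t$ from the stack. If the stack is empty, choose an untouched period $t$ and touch it.
2. Let $\Gamma$ be the graph of visits between the currently available individuals and the periods that are untouched or equal to $t$. In breadth-first order, scan the periods at $\Gamma$-distance less than $2k$ from $t$. Touch all periods at distance at most $2k$.
3. Call a period a *child* of $t$ if it is at distance exactly $2k$ and ends a good $k$-path from $t$ in $\Gamma$. Push the children onto the stack, up to a maximum of $\nu$.

Stop if more than $\delta T$ periods are touched or more than $2\delta n$ individuals are unavailable, counting the reserve. At the start of each round, given the history, the available rows are independent. Each has its original law conditioned on having no visit to a scanned period.

*Step 3: one round.* All expectations in this step are conditional on the history. For an available $i$ and unscanned $t'\ne t''$, the density of $(U_{it'},U_{it''})$ on $\{|v|,|v'|\le M\}$ is at least
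$$(1-\delta Tp)\{1-o(1)\}h^{2d}f_{it't''}(x,x).$$
Any $j$ specified visits by available individuals still occur together with probability at most $p^j$.

Let $Y$ count the good $k$-paths from $t$ in $\Gamma$. Expand $(F^k\mathbf 1)_t$ as a sum over sequences $(i_1,t_1,\dots,i_k,t_k)$. At most $\{3k\delta+O(1/T)\}(nT)^k$ sequences use an unavailable individual, a touched period or a repeated vertex, and each term is at most $b^{2k}$. By (A.2), $EY\ge6-C\delta-o(1)$. Fix $\delta$ so that $EY\ge5$ for large $n$.

Next consider a connected bipartite pattern rooted at $t$. Suppose that it has $k_1$ individuals, each of degree at least two, together with $k_2$ further periods and $k_3$ edges. Since $k_3\ge2k_1$ and $n\ge T$, its expected number of copies in $\Gamma$ is at most
$$n^{k_1}T^{k_2}p^{k_3}\le C(n/T)^{k_1-k_3/2}\,T^{k_1+k_2-k_3}\le CT^{k_1+k_2-k_3}.\tag{A.3}$$
This is $O(1)$ for every such pattern, and $O(1/T)$ if the pattern contains a cycle.

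Applying (A.3) to unions of two paths gives $EY^2\le C$. It also shows that, in expectation, only $O(1/T)$ good paths share their endpoint with a second path from $t$ having at most $2k$ edges. Every other good path gives a distinct child. Thus the number $Y'\le Y$ of children has $EY'\ge4$, and we can fix $\nu$ so that
$$E\min(Y',\nu)\ge EY'-E(Y^2)/\nu\ge3.$$
Counting paths in the same way shows that a round touches at most $C$ periods in expectation. It makes at most $Cnp\le Cn/T$ individuals unavailable in expectation.

*Step 4: a long cycle.* Run $J=\lfloor\gamma T\rfloor$ rounds. By Markov's inequality, the probability of stopping early is at most $C\gamma/\delta$, which is below $\epsilon/2$ for small $\gamma$. Until stopping, the stack size has bounded increments with conditional mean at least two. By the martingale Chebyshev inequality, with probability at least $1-\epsilon/2-o(1)$ the final stack holds at least $J$ periods.

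Because the stack is last-in first-out, the parents of its elements lie on a single line of descent. Each parent contributes at most $\nu$ elements, so this line has at least $J/\nu$ periods. Consecutive periods on it are joined by good paths, and no two of these paths share an individual.

The reserved rows are independent of the exploration. Each reserved individual visits both the first and the last third of the line with probability at least $c(Tp)^2$. Since $n(Tp)^2\asymp T\to\infty$, one of them does so with probability tending to one. This closes a walk consisting of $\ell\ge cT$ good paths and one additional individual.

For each passage $t\to i\to t'$ of this walk, set $w_{it}=-1/(2k\ell\mu)$ and $w_{it'}=1/(2k\ell\mu)$. Set all other weights to zero. The weights are balanced because the walk is closed, and $\sum w_{it}^2=O(1/T)$. The first two conditions defining $\mathcal G$ give the other two claims, with error $\epsilon/2+O(1/T)$. □

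**Proof of Theorem 1.** Lemma 2 and (4) give (6). Since $h^{2s}N(h)\ge1$ for $h\ge\max(h_1,h_2)$, the upper bounds follow.

For the lower bounds, first take $h=\max(h_1,h_2)$, so that $h^{2s}N(h)=1$. Put $P(z)=\delta Lh^{s-1}z_1$ with $0<\delta\le1/2$, and $\tau=0$. If individual $i$ has exactly one cell $(i,t)$ with $|Z_{it}|\le h$, set $\eta_i=-P(Z_{it})$. Otherwise set $\eta_i=0$. For every cell with $|Z_{it}|>h$,
$$|P(Z_{it})+\eta_i|\le2\delta Lh^{s-1}|Z_{it}|\le L|Z_{it}|^s.$$
Lemma 1 therefore applies with $\Delta_{it}=\delta Lh^s$ on the cells counted by $n^*$ and zero elsewhere. By (A.1), $E\|\Delta\|_2^2\le C\delta^2$. Thus $R_2\ge R_1\ge\delta Lh^{s-1}/\sqrt2$ with probability at least $1-C\delta^2$.

Finally, apply Lemma 3(a) with $Q(z)=z_1$ and $h$ a small constant multiple of $h_3$. This gives $R_2\ge ch_3^{s-1}$ with probability tending to one. □

**Proof of Theorem 2.** Take $Q$ from Lemma 4 and define $h$ by $I(Q)^2\lambda h^{2d}=\rho$. Then $h\asymp h_3$ and
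$$Lqh^{s-1}=\rho^{(s-1)/(2d)}\kappa_{s,d}L\lambda^{-(s-1)/(2d)}.$$
Condition (8) gives $h^s/\sigma\to0$, $\sigma^2/(Th^{2s})\to0$ and $T\to\infty$. The lower bound follows from Lemma 3(b) on letting $\rho\uparrow1$.

For the upper bound, fix $\rho>1$ and $\epsilon\in(0,1)$, and take $w$ from Lemma 5. Apply Lemma 2 at bandwidth $C_0h_3\asymp h$, where $N(C_0h_3)\ge T$, and rescale the monomials. This gives balanced weights $w'$ such that
$$\sum(w_{it}+w'_{it})\phi(U_{it})=e_1,\qquad\sum|w'_{it}||U_{it}|^s\le\epsilon A_n,\qquad\|w'\|_2^2\le A_n/T,$$
where $A_n=O_p(1)$ does not depend on $\epsilon$. The weights $(w+w')/h$ satisfy (3). With probability at least $1-\epsilon-o(1)$, (4) gives
$$R(\hat\beta_{\rm opt})^2\le L^2h^{2s-2}(q+\epsilon+\epsilon A_n)^2+2\sigma^2(C_\epsilon+A_n)/(Th^2).$$
The last term is $o_p(h^{2s-2})$. Let $n\to\infty$, then $\epsilon\downarrow0$, and then $\rho\downarrow1$.

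For $s=2$ we have $Q(z)=\theta^\top z$ and $I(Q)=\pi^{d/2}e^{|\theta|^2/4}$. The maximum in (7) occurs at $\theta=\sqrt{2d}\,e_1$ and equals $\{2d/(\pi e)\}^{1/2}$. □

**Proof of (9).** Put $K_{it}=2K(X_{it}/h)/h$ and $\mu_2=\int z^2K(z)dz$. Since $nh^3/\ln n\to\infty$, Bernstein's inequality, applied conditionally on the effects, gives the following uniformly in $i$ and $t$. Row and column averages of $K_{it}$ are $1+o_p(1)$. The kernel-weighted means satisfy
$$\bar\tau_{i\cdot}=\eta_i/3+o_p(1),\qquad\bar\eta_{\cdot t}=\tau_t/3+o_p(1),$$
$$\bar X_{i\cdot}=\mu_2h^2\eta_i/3+o_p(h^2),\qquad\bar X_{\cdot t}=o_p(h^2).$$
All weighted means of the errors, and the overall weighted means of the effects, are uniformly $o_p(1)$. Consequently,
$$X^{**}_{it}=X_{it}-\mu_2h^2\eta_i/3+o_p(h^2),\qquad y^{**}_{it}=u_{it}-(\eta_i/3+\alpha_i)-(\tau_t/3+\alpha'_t),$$
with $\max_i|\alpha_i|+\max_t|\alpha'_t|=o_p(1)$.

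The row averages of $K_{it}X^{**}_{it}$ are then $o_p(h^2)$, and the column averages are $-\mu_2h^2\tau_t/9+o_p(h^2)$. The overall average of $K_{it}X^{**}_{it}u_{it}$ is $O_p(h^{1/2}/n)=o_p(h^2)$. Therefore
$$n^{-2}\sum K_{it}X^{**}_{it}y^{**}_{it}=\mu_2h^2/27+o_p(h^2),\qquad n^{-2}\sum K_{it}(X^{**}_{it})^2=\mu_2h^2+o_p(h^2).$$
The ratio converges in probability to $1/27$. □
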